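# GALE without a traversal: a sharp threshold for the alignment of small subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The divide and conquer algorithm GALE of Mukherjee, Sarkar and Bickel clusters $T$ random $m$-node subgraphs of an $n$-node network, and reconciles their labels along a traversal in which consecutive subgraphs overlap substantially. Its guarantee needs $m\gtrsim\sqrt{n\log n}$. We ask what happens if the traversal is dropped, so that the subgraphs are aligned in the order drawn, and if they are so small that two of them rarely meet. For blockmodels with two communities we prove that a common labelling emerges by itself, at a sharp threshold. If the base algorithm misclusters a fraction $(1-\rho)/2$ of each community and $\log n\lesssim m\ll\log^2n$, then the error of the output falls from $1/2$ to $0$ at
$$T^*\sim\frac{\pi}{4}\,n\,(e^y-1-y),\qquad y=\frac{\log (n/m^2)}{2\rho^2m}.$$
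We also locate the alignment threshold for all $m\le n^\gamma$ above this range, where $\gamma<1/3$. Subgraphs of logarithmic size, with any limiting error rates below $1/2$, suffice for exact recovery in a single pass.

## 1 Glossary of notation

| Symbol | Meaning | Section |
|---|---|---|
| $z_j$, $p_a$ | label of node $j$; proportion of community $a\in\{\pm1\}$ | 3 |
| $\theta_t$ | orientation of the $t$-th aligned clustering relative to the truth | 3 |
| $\rho_a$, $\rho^2$ | accuracy of the base algorithm; $\sum_ap_a\rho_a^2$ | 4 |
| $T^*$, $\bar T$ | alignment threshold; time horizon | 4 |
| $q$, $t_*$, $L$ | $m/n$, $n/m^2$, $\log t_*$ | 6 |
| $\nu_t$, $\bar\nu_t$, $k_t$ | $qt$, $1+\nu_t$, $m\nu_t$ | 6 |
| $d_t$, $\Lambda_t$ | $\sqrt{\nu_t+1/m}$, $\sqrt{1+k_t}/\bar\nu_t$ | 6 |
| $N$, $V$, $v$ | number, sum and average of a node's votes | 6.1 |
| $M_t$, $U_t$, $\lambda_t$ | signal; total asymmetry; $mU_t/\Lambda_t$ | 6.2 |

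## 2 Introduction

Accurate community detection methods are often too slow for large networks. A general remedy is to run such a method on many small subgraphs and combine the answers. The obstacle is that each answer names its clusters arbitrarily.

Mukherjee, Sarkar and Bickel (2017) gave two solutions. PACE averages co-membership matrices, and needs on the order of $n^2/m^2$ subgraphs of size $m$ to see most pairs of nodes. GALE needs only on the order of $n\log n/m$. It links subgraphs that have a large overlap, traverses a spanning tree of these links, and renames the clusters of each subgraph to match the average of the earlier ones.

Their theorem concerns a simplified GALE, in which a subgraph is matched with its predecessor alone. It requires $m=\Omega(\sqrt{n\log n})$ and a misclustered fraction $O(m/n)$ in every subgraph. They identify the traversal as the main computational cost, and leave the averaging version unanalysed.

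Later methods secure the alignment by design. Chakrabarty, Sengupta and Chen (2025) put a common set of nodes into every subgraph. Bhadra, Pensky and Sengupta (2025) cluster one subgraph and classify the other nodes with a fitted model. Zheng, Chang and Allen (2024) match overlapping patches in sequence, with a bound that pays a factor at every link. Under independent noise, small groups of measurements can also be combined by spectral or iterative methods that revisit the data (Karger, Oh and Shah, 2014; Chen, Kamath, Suh and Tse, 2016). Matching to a running average goes back to Dimitriadou, Weingessel and Hornik (2002), for clusterings of a whole data set.

We ask whether GALE needs its traversal at all. Suppose that $m\ll\sqrt n$ and that subgraphs are processed as they are drawn. On the order of $n/m^2$ of them meet no earlier subgraph, and are named by a coin toss. No decision is ever revised. Later subgraphs are therefore matched against what is almost pure noise.

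We show that the algorithm succeeds nevertheless, and we find when. Up to an explicit time $T^*$, about half of the subgraphs receive each naming. Afterwards nearly all receive the same one. For two communities this lowers the required subgraph size from $\sqrt{n\log n}$ to $\log n$, and raises the tolerated error rate from $O(m/n)$ to any constant below $1/2$. The number of subgraphs stays of order $n\log n/m$.

Two effects determine $T^*$. The coin tosses leave a relative imbalance of order $(n/m^2)^{-1/2}$, which every match amplifies. Meanwhile each node pulls the subgraphs containing it towards its own current label. This inflates the noise, slows the amplification, and produces the term $e^y$.

Escape from an unstable state by amplified noise is familiar from urn models (Pemantle, 1990), incremental PCA (Balsubramani, Dasgupta and Freund, 2013) and online gradient descent (Ben Arous, Gheissari and Jagannath, 2021), and we borrow that viewpoint. The difficulty here is that the imbalance is polynomially small in $n$, while a normal approximation to the matching score is only accurate to a negative power of $\log n$. We therefore bound all approximation errors relative to the distance between the process and its mirror image.

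Section 3 describes the algorithm, Section 4 states the results, and Section 5 discusses their scope. Proofs are in Section 6, with two auxiliary lemmas proved in the Appendix.

## 3 A one-pass divide and conquer algorithm

The network follows a stochastic blockmodel with fixed labels $z\in\{\pm1\}^n$ and community proportions $p_{\pm1}$. Its $2\times2$ matrix $B$ of link probabilities may depend on $n$ in any way. The base algorithm $\mathcal A$ receives an induced subgraph, with its nodes in uniformly random order, and returns a label $\pm1$ for each node. It may use fresh randomness on each call.

**Algorithm 1 (GALE in the order drawn).** Start with $\hat v_j=0$ for all $j$. For $t=1,\dots,T$:

1. **Subgraph selection.** Draw a uniform $m$-subset $S_t$, independently of the network and the past.
2. **Clustering.** Run $\mathcal A$ on $S_t$ to obtain labels $x_{t,j}$, $j\in S_t$.
3. **Alignment.** Let $\sigma_t$ be the sign of $\sum_{j\in S_t}x_{t,j}\hat v_j$. If the sum is zero, toss a fair coin.
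4. **Averaging.** Give each $j\in S_t$ the vote $\sigma_tx_{t,j}$, and let $\hat v_j$ be the average of its votes so far.

Return the signs of the $\hat v_j$.

**Remark 3.1.** This is the averaging version of GALE with the traversal removed and the vote thresholds set to zero. Step 3 chooses the permutation that maximizes the trace of the confusion matrix. Mukherjee et al. mention exact matching as an alternative to their greedy routine.

Choose $o_t\in\{\pm1\}$ so that $o_tx_t$ agrees with $z$ on as many nodes as possible, breaking ties at random. Put
$$\eta_{t,j}=o_tx_{t,j}z_j,\qquad \theta_t=\sigma_to_t .$$
Thus $\eta_{t,j}=-1$ marks an error of $\mathcal A$, and two subgraphs are named consistently when their values of $\theta$ agree. Let $\mathrm{err}_T$ be the fraction of misclustered nodes in the output, minimized over a global sign. Nodes with $\hat v_j=0$ count as errors.

**Computational time and storage.** Apart from the calls to $\mathcal A$, the algorithm uses $O(n+Tm)$ arithmetic operations and two counters per node.

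## 4 Main results

We let $n\to\infty$ under the following assumptions.

- **(A1)** The proportions $p_{\pm1}$ are bounded away from zero.
- **(A2)** $a_0\log n\le m\le n^\gamma$ for constants $a_0>0$ and $\gamma<1/3$, and $T\le\bar T:=\lfloor (n/m)\log^2n\rfloor$.
- **(A3)** In one random $m$-subgraph, the fraction of the nodes of community $a$ that $\mathcal A$ misclusters converges in probability to $(1-\rho_a)/2$, where $\rho_a\in(0,1]$.

No rate is required in (A3), and errors within a subgraph may be dependent. Write $\rho^2=\sum_ap_a\rho_a^2$.

### 4.1 The alignment threshold

Let $c_0=\sqrt{2/\pi}$, and let $s(u)\ge0$ solve $(s^2)'=1+2c_0s$ with $s(0)=0$. Explicitly,
$$u=\tfrac\pi4\big(2c_0s-\log(1+2c_0s)\big).$$
For $N\sim\mathrm{Poisson}(\nu)$ put $\psi(\nu)=\mathbb E[N^{-1};N\ge1]$ and $\chi(\nu)=(1-e^{-\nu})/\sqrt{\nu\psi(\nu)}$. Define $T^*$ by
$$J(T^*)=\tfrac12\log\frac n{m^2},\qquad\text{where}\qquad J(t)=c_0\rho^2\int_0^{mt/n}\frac{\chi(\nu)}{s(\nu/m)}\,d\nu .$$
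The factor $\chi$ matters only when $m\asymp\log^2n$.

**Proposition 4.1.** We have $T^*\asymp n\log^2n/m^2$. If $m/\log^2n$ tends to $0$ or to $\infty$, then
$$T^*\sim\frac\pi4\,n\,(e^y-1-y),\qquad y=\frac{\log(n/m^2)}{2\rho^2m}.\tag{1}$$

**Theorem 4.1 (Alignment threshold of GALE).** Assume (A1)–(A3), and fix $\epsilon>0$.

1. If $T\to\infty$, then $\ \frac1T\big|\sum_{t\le T}\theta_t\big|=(1-T^*/T)_++o_P(1)$.
2. If $T\le(1-\epsilon)T^*$, then $\mathrm{err}_T\ge1/2-o_P(1)$.
3. If $T\ge(1+\epsilon)T^*$ and $Tm/n\to\infty$, then $\mathrm{err}_T=o_P(1)$.

The condition $Tm/n\to\infty$ is needed just to sample almost every node. When $m=o(\log^2n)$ it follows from $T\ge T^*$, so the output jumps from uninformative to consistent at $T^*$. For example, take $m\sim\log n$. Then $T^*\approx0.117\,n$ for a consistent base algorithm, and $T^*\approx3.45\,n$ for one that misclusters a quarter of each community.

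### 4.2 Exact recovery

Put $I=1-\sqrt{1-\min_a\rho_a^2}$.

**Theorem 4.2 (Exact recovery in one pass).** Assume (A1)–(A3). For every $\epsilon>0$ there is a constant $C$ such that $\mathbb P(\mathrm{err}_T=0)\to1$ whenever
$$T\ge(1+\epsilon)\frac{n\log n}{Im}+CT^*.$$

The second term is always $O(n\log n/m)$, and it is negligible when $m\gg\log n$. On the other hand, for any fixed $C'$, the budget $T=C'n\log n/m$ lies below (1) when $m\sim a_0\log n$ with $a_0$ small. In this sense $\log n$ is the critical order of the subgraph size.

**Corollary 4.1 (Consistent base algorithms).** Suppose also that $\rho_{\pm1}=1$, that $m\gg\log n$, and that $T\sim Cn\log n/m$. Then the probability of exact recovery tends to $1$ if $C>1$, and to $0$ if $C<1$.

So in this case the algorithm succeeds, to first order, as soon as every node has been sampled.

As an illustration, let $B$ be fixed and nonsingular, and let $\mathcal A$ be adjacency spectral clustering. When both communities have order $m$ nodes, it misclusters a fraction $O(1/m)$ with probability $1-O(1/m)$ (Lei and Rinaldo, 2015, Corollary 3.2). Hence (A3) holds with $\rho_{\pm1}=1$. Taking $m\asymp\log n$ in Theorem 4.2 gives exact recovery after reading $O(n\log^2n)$ entries of the adjacency matrix. The conditions of Mukherjee et al. call for order $(n\log n)^{3/2}$ entries.

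## 5 Discussion

Averaging lets GALE repair inconsistent namings without revisiting them. By part 1 of Theorem 4.1, the price is that the first $T^*$ subgraphs are wasted. This is a threshold of the algorithm, not an information-theoretic limit. Error-free clusterings, for instance, could be aligned offline through overlaps of a single node.

We have not treated three or more communities, greedy matching, or $m=o(\log n)$. The restriction $m\le n^\gamma$ ensures that a typical subgraph shares no pair of nodes with an earlier one. We expect it to be an artefact of the proof.

## 6 Proofs

We use the abbreviations of Section 1 and often drop the index $t$. The constants $c,C>0$ may depend on the constants in (A1)–(A3). We set $0/0=0$ and $\operatorname{sgn}0=0$, and write $\varphi,\Phi$ for the standard normal density and distribution function. An $o(1)$ estimate that holds along every sequence is uniform, and to prove it we may pass to subsequences.

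*Proof of Proposition 4.1.* The function $\chi$ is positive and continuous, tends to $1$ at $0$ and at $\infty$, and is at most $1$ by Cauchy–Schwarz. With $\chi$ replaced by $1$, the substitution $du=2s\,ds/(1+2c_0s)$ gives
$$J(t)=\rho^2m\log\big(1+2c_0s(t/n)\big),$$
which leads to equality in (1). Since $y$ is bounded and $\inf\chi>0$, the order of $T^*$ follows.

If $m\gg\log^2n$, then $\chi\to1$ on the whole range of integration. If $m\ll\log^2n$, any bounded range of $\nu$ contributes $O(\sqrt m)=o(\log n)$. In both cases $\chi$ may be replaced by $1$. ∎

For $t\le2T^*$ we therefore have $\nu=O(m)$, $k=O(L^2)=O(m^2)$ and $\Lambda\ge c$. Let $X_k$ be the position at time $k$ of a rate-one simple symmetric random walk on $\mathbb Z$, started at $0$. The growth rate of the signal will be
$$\Delta_t=\frac{\rho^2}{t_*}\,\mathbb P(X_{k_t}\in\{0,1\})\,\chi(\nu_t)\,\frac{\sqrt{t/n}}{s(t/n)},\qquad \tau_t=\sum_{t'<t}\Delta_{t'},$$
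with $\Delta_0$ defined by continuity. Since $\mathbb P(X_k\in\{0,1\})\sim c_0/\sqrt k$, we have $\tau_t\sim J(t)$ when $k_t\to\infty$. For $t\le 2T^*$,
$$\Delta_t\asymp\frac1{t_*\sqrt{1+k}}=\frac{q\sqrt m}{d}=\frac{qm}{\bar\nu\Lambda},\qquad q=O(\Delta_t),\qquad 1+\tau_t\asymp\sqrt{1+k}.\tag{2}$$
In particular, for fixed $\epsilon\in(0,1)$ and large $n$, $\tau_t$ is at most $(1-c\epsilon)L/2$ at time $(1-\epsilon)T^*$, and at least $(1+c\epsilon)L/2$ at time $(1+\epsilon)T^*$.

### 6.1 The empirical distribution and a tagged node

Multiply the votes of node $j$ by $z_j$, and let $N_j,V_j,v_j$ be their number, sum and average. Then $\theta_t$ is the sign of $\sum_{j\in S_t}\eta_{t,j}v_j$, and $j$ receives the vote $\theta_t\eta_{t,j}$. Let $\mu_t$ be the empirical distribution of $(z_j,N_j,V_j)$ after $t$ steps. Let $\mathcal F_t$ record these steps, including the induced subgraphs.

In an *ideal step* we draw $m$ nodes independently, with communities $\zeta_i$ and averages $v_i$. We then draw $\eta$ from its law on a fresh blockmodel with labels $\zeta$. Given $(\zeta,\eta)$, the $v_i$ are independent, with laws $\mu_t(\cdot\mid z=\zeta_i)$.

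The true and ideal steps can be coupled unless a node is repeated or a previously seen pair is drawn. Given $\mathcal F_t$, this has probability at most
$$m^2/n+tm^4/n^2=(1+k_t)/t_*.$$
By (A2) this is polynomially small for $t\le\bar T$.

Put $R_i=\sum_{i'\ne i}\eta_{i'}v_{i'}$. In an ideal step, a sampled node of community $a$ with average $v$ receives a vote of mean
$$b_a(v)=\frac1m\sum_i\mathbb E\big[\operatorname{sgn}(v+\eta_iR_i)\mid\zeta_i=a\big].$$
Write $b_a=h_a+g_a$, with $h_a$ odd and $g_a$ even. The function $h_a$ is nondecreasing. Let $P_t$ be the Markov kernel that adds one such vote, and define $\mathcal E_t$ by $\mathcal E_0=0$ and
$$\mu_{t+1}=\mu_t+q(\mu_tP_t-\mu_t)+\mathcal E_{t+1}-\mathcal E_t.\tag{3}$$
Then $\mathcal E$ is the sum of a martingale and a predictable process. Their increments have $\ell_1$ norm at most $4q$ and $4q(1+k_t)/t_*$ respectively.

For a given realization of the kernels, let $\tilde\mu_t$ solve (3) without $\mathcal E$, starting from $\mu_0$. This is the law of a *tagged node*, which at each step moves according to $P_t$ with probability $q$. Write $\tilde{\mathbb E}$ for its expectation. Its count $N$ is $\mathrm{Binomial}(t,q)$ and independent of $z$, so $\tilde{\mathbb E}(N+1)^{-j}\le C_j\bar\nu^{-j}$ for each $j>0$. Let $\mu_t^\circ$ be the law it would have if all votes were fair coins.

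**Lemma 6.1.** For some $\gamma'>0$, the following event $\mathcal G$ has probability $1-o(1)$: for all $t\le\bar T$,
$$\max_jN_j\le\log^3n\qquad\text{and}\qquad\|\mu_t-\tilde\mu_t\|_1\le n^{-\gamma'}d_t^2.$$

*Proof.* The first bound follows from Chernoff's inequality. It leaves $O(\log^6n)$ relevant coordinates. Azuma's inequality then gives, with probability $1-o(1)$ and for all $t$,
$$\|\mathcal E_t\|_1\le Cq\sqrt t\log^7n+4qt(1+k_t)/t_*.$$
Markov kernels do not increase the $\ell_1$ norm. Applying this to the recursion for $\mu_t-\mathcal E_t-\tilde\mu_t$ gives
$$\|\mu_t-\tilde\mu_t\|_1\le(1+2\nu_t)\max_{t'\le t}\|\mathcal E_{t'}\|_1.$$
Finally, $d_t^2=q(t+t_*)\ge q\sqrt{tt_*}$, and $t_*^{-1/2}$ is polynomially small. ∎

### 6.2 Measuring the asymmetry

For a signed measure $\mu$, and for integers $|x|\le\ell$ with $x\equiv\ell \pmod 2$, put
$$H[\mu](a,\ell,x)=\mu(z=a,N=\ell+1,V>x)-\mu(z=a,N=\ell+1,V<-x).$$
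Summation by parts gives, for every function $f$,
$$\int_{z=a}\big(f(v)-f(-v)\big)\,d\mu=\sum_{\ell,x}H[\mu](a,\ell,x)\Big(f\big(\tfrac{x+1}{\ell+1}\big)-f\big(\tfrac{x-1}{\ell+1}\big)\Big).\tag{4}$$
With a constant $\kappa\ge2$ to be fixed in Proposition 6.1, define
$$\omega_t(\ell,x)=\frac1{\bar\nu}\Big(1+\frac{\bar\nu}{\ell+1}\Big)^{\kappa}\Big(1+\frac{|\ell-\nu|+|x|}{d}\Big),$$
$$\|H\|_t=\sum_{a,\ell,x}\omega_t(\ell,x)|H(a,\ell,x)|,\qquad M[H]=\sum_{a,\ell,x}\frac{\rho_aH(a,\ell,x)}{\ell+1}.$$
These weights satisfy
$$\omega_t\ge\bar\nu\Big(\frac1{\ell+1}+\frac1{\bar\nu}\Big)^2\ge\frac1{\ell+1}+\frac1{\bar\nu},\qquad\omega_{t+1}\le(1+Cq/d)\,\omega_t.\tag{5}$$
Put $H_t=H[\mu_t]$, $M_t=M[H_t]$, $U_t=\|H_t\|_t$ and $\lambda_t=mU_t/\Lambda_t$. By (4), $M_t=n^{-1}\sum_j\rho_{z_j}v_j$. Moreover $|M_t|\le U_t$, and the mean of $v$ in each community is $O(U_t)$.

The next two lemmas are proved in the Appendix.

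**Lemma 6.2.** There is a random variable $\Xi=O_P(1)$ such that, for all $t\le2T^*$,
$$\|H[\mathcal E_t]\|_t\le\xi_t:=\Xi\, n^{-1/2}e^{\tau_t/4}.$$

Call $\zeta$ *balanced* if its community proportions are within $m^{-1/4}$ of $p_{\pm1}$. This fails with probability at most $2e^{-2\sqrt m}$. A *signed sum* is a sum $\sum\pm v_i$, with fixed signs and at most two indices omitted, conditioned on a balanced $\zeta$. We write $\mathbb P^*(|R|\le w)$ for the probability with the endpoints $\pm w$ given half weight.

For parameters $A_0$ and $\lambda_*\le1$, consider the conditions
$$\tilde{\mathbb E}V^4\le A_0\bar\nu^2,\qquad\tilde{\mathbb E}V^2\ge\nu-A_0\sqrt{\bar\nu},\qquad\mathrm{KL}(\tilde\mu_t\,\|\,\mu_t^\circ)\le A_0(\nu/m+\lambda_*).\tag{6}$$

**Lemma 6.3 (Local limit theorem).** Fix $A_0$. Take a sequence of realizations in $\mathcal G$ and of times $t\le2T^*$ along which $n\to\infty$, $\lambda_t\le\lambda_*\to0$, (6) holds, and $\nu\to\nu_\infty\in[0,\infty]$. Put $\Sigma^2=m\tilde{\mathbb E}v^2$ and
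$$\beta(r)=\begin{cases}\mathbb P^*(|X_k-r|\le1),&\nu_\infty=0,\\ 2\varphi(r/\Sigma)/\Sigma,&\nu_\infty>0.\end{cases}$$
The following hold uniformly over signed sums $R$ and $r\in\mathbb R$.

(a) For an absolute constant $C_0$, eventually $\beta\le C_0/\Lambda$ and $\mathbb P(|R-r|\le w)\le C_0(w+1/\bar\nu)/\Lambda$ for all $w\ge0$.

(b) Uniformly in $(\ell,x)$,
$$\mathbb P^*\Big(\Big|R-r\pm\frac x{\ell+1}\Big|\le\frac1{\ell+1}\Big)=\frac{\beta(r)}{\ell+1}+o\Big(\frac{\omega_t(\ell,x)}\Lambda\Big).$$

(c) If $\nu_\infty>0$, then $\Sigma\asymp\Lambda$, and $\mathbb P(|R-r|\le w/\bar\nu)=w\beta(r)/\bar\nu+o(1/(\bar\nu\Lambda))$ uniformly for bounded $w$.

To use this lemma, flip the terms of $R_i$ one at a time and apply (4) to each flip. Conditionally on $(\zeta,\eta)$ we get
$$\begin{aligned}&\tfrac12\mathbb E\big[\operatorname{sgn}(r+R_i)-\operatorname{sgn}(r-R_i)\big]\\&\qquad=\sum_{i'\ne i}\frac{\eta_{i'}}{p_{\zeta_{i'}}}\sum_{\ell,x}H_t(\zeta_{i'},\ell,x)\,\mathbb P^*\Big(\Big|R_{ii'}+r+\frac{\eta_{i'}x}{\ell+1}\Big|\le\frac1{\ell+1}\Big),\end{aligned}\tag{7}$$
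where $R_{ii'}$ is a sum of the other $m-2$ terms with fixed signs.

The value $g_a(r)$ is obtained by multiplying (7) by $\eta_i\mathbf 1\{\zeta_i=a\}/(mp_a)$, summing over $i$ and taking expectations. Unbalanced $\zeta$ contribute at most $Ce^{-2\sqrt m}m\bar\nu U_t=o(\lambda_t)$.

### 6.3 The symmetric phase

Let $t_1$ be the first time $t$ at which
$$\lambda_t>\lambda_*,\qquad\text{or}\qquad q\sum_{t'<t}\lambda_{t'}>1,\qquad\text{or}\qquad t=\lfloor2T^*\rfloor.$$

**Lemma 6.4.** There is $A_0$ such that, for all sufficiently small $\lambda_*$ and large $n$, on $\mathcal G$, the conditions (6) hold for all $t\le t_1$. For $t<t_1$,
$$|h_a(v)-h_a(v')|\le C_1\frac{|v-v'|+1/\bar\nu}{\Lambda},\qquad|g_a(v)|\le C_1\lambda_t,\tag{8}$$
where $C_1$ depends only on the lower bound in (A1).

*Proof.* For any fixed $A_0$, Lemma 6.3(a) and (7) show that (6) and $\lambda_t\le\lambda_*$ imply (8), once $\lambda_*$ is small and $n$ is large. By induction, it suffices to show that (8) at all earlier times implies (6), with a constant that does not depend on $A_0$.

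Put $Q_t=1+\tilde{\mathbb E}V^4$. Its increment is $q\tilde{\mathbb E}[4V^3b+6V^2+4Vb+1]$, where $b=b_z(v)$. Since $|V|\le N$,
$$\tilde{\mathbb E}[V^4/N]\le4Q_t/\bar\nu+\tilde{\mathbb E}[N^3;N<\bar\nu/4]\le CQ_t/\bar\nu.$$
Hence (8) gives
$$Q_{t+1}\le Q_t+Cq\big((1+k_t)^{-1/2}+\lambda_t\big)Q_t+Cq\sqrt{Q_t}.$$
The sums of $q(1+k_t)^{-1/2}$ and of $q\lambda_t$ over $t<t_1$ are bounded. Gronwall's inequality, applied to $\sqrt{Q_t}$, yields $Q_t\le C\bar\nu^2$.

By Cauchy–Schwarz, $\tilde{\mathbb E}v^2\le\min(\nu,C/\bar\nu)$. Together with (8) and $h_a(0)=0$, this gives
$$\tilde{\mathbb E}\,h_z(v)^2\le C\nu/(1+k)\le C/m.\tag{9}$$
A sign of mean $b$ has divergence at most $b^2$ from a fair sign. The chain rule therefore bounds the divergence in (6) by $q\sum_{t'<t}\tilde{\mathbb E}b^2\le C(\nu/m+\lambda_*)$.

Finally, the second moment has increments $q(1+2\tilde{\mathbb E}[Vb])$, so that
$$\tilde{\mathbb E}V_t^2=\nu_t+2q\sum_{t'<t}\tilde{\mathbb E}\big[V_{t'}h_z(v_{t'})\big]+O(\sqrt{\bar\nu_t}).\tag{10}$$
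Each term of the sum is nonnegative, which proves the remaining condition. ∎

The self-reinforcement $h$ determines the variance of the matching score.

**Lemma 6.5.** Along any sequence in $\mathcal G$ with $\lambda_*\to0$, $t<t_1$ and $\nu\to\nu_\infty$,
$$qm\rho^2\beta(0)\,\tilde{\mathbb E}\frac1{N+1}\sim\Delta_t .$$

*Proof.* We have $\tilde{\mathbb E}(N+1)^{-1}\sim(1-e^{-\nu})/\nu$. The case $\nu_\infty=0$ is immediate. In the other cases it suffices to show that $\tilde{\mathbb E}v^2\sim\psi(\nu)s(u)^2/u$, where $u=t/n=\nu/m$.

If $\nu_\infty<\infty$, this follows from (6) and Pinsker's inequality. If $\nu_\infty=\infty$, then $\psi(\nu)\sim1/\nu$, and (6) with Cauchy–Schwarz gives $\tilde{\mathbb E}v^2\sim\tilde{\mathbb E}V^2/\nu^2$. So we must show that $\tilde{\mathbb E}V^2\sim m\,s(u)^2$. By (9) we have $\tilde{\mathbb E}[Vh]\le C\sqrt{\bar\nu/m}$, and (10) settles the case $\nu=o(m)$.

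Now consider times with $\nu\asymp m$, and fix $D$. On the event $\{|V|,|N-\nu|\le D\sqrt\nu\}$, summing Lemma 6.3(c) over adjacent intervals gives
$$h_z(v)=c_0v/\Sigma+o(m^{-1/2}).$$
By (6) and (9), the complementary event contributes $O(D^{-1/2})$ to $\tilde{\mathbb E}[Vh]$. Letting $D\to\infty$, we obtain
$$\tilde{\mathbb E}[Vh]=c_0\big(\tilde{\mathbb E}V^2/m\big)^{1/2}+o(1).$$
By (10), $\tilde{\mathbb E}V^2/m$ is uniformly Lipschitz in $u$, up to $o(1)$. Every limit point $f$ satisfies $f'=1+2c_0\sqrt f$ and $f(0)=0$. Separating variables shows that $f=s^2$. ∎

We now separate the noise from the drift. Put $H'_t=H_t-H[\mathcal E_t]$, $M'_t=M[H'_t]$ and $U'_t=\|H'_t\|_t$. The last two differ from $M_t$ and $U_t$ by at most $\xi_t$.

**Proposition 6.1.** There are $\kappa$ and $C$ with the following property. For every $\delta\in(0,1)$, if $\lambda_*$ is small enough and $n$ is large, then on $\mathcal G$ and for $t<t_1$,
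$$|M'_{t+1}-M'_t-\Delta_tM_t|\le\delta\Delta_tU_t,\qquad U'_{t+1}\le U'_t+\Delta_t\big(C|M_t|+\delta U_t+C\xi_t\big).\tag{11}$$

*Proof.* It suffices to take a sequence as in Lemma 6.5 and prove (11) with $o(1)$ in place of $\delta$. By (7), Lemma 6.3(b) and (A3), uniformly in $v$,
$$g_a(v)=\rho_a\beta(v)\,mM_t+o(\lambda_t).\tag{12}$$

Within community $a$, with $b=b_a(x/\ell)=h+g$, we have
$$\mu_tP_t(N=\ell+1,V>x)=\tfrac{1+b}2\,\mu_t(N=\ell,V\ge x)+\tfrac{1-b}2\,\mu_t(N=\ell,V>x).$$
The same formula holds for $-V$, with $h-g$ in place of $b$. Subtracting gives $H[\mu_tP_t]=\mathcal TH_t+G$, where
$$G(a,\ell,x)=\tfrac12g_a(x/\ell)\big(\mu_t(a,\ell,x)+\mu_t(a,\ell,-x)\big).$$
The linear map $\mathcal T$ sends the entry at $(a,\ell,x)$ to $(a,\ell+1,x\pm1)$, with nonnegative weights $\frac12\big(1\pm h_a(\frac{x\pm1}{\ell+1})\big)$.

*The map $\mathcal T$.* By (8) and $\Lambda\ge c$, its two weights sum to $1+e$, where
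$$0\le e\le C_2\Big(\frac1{\ell+1}+\frac1{\bar\nu}\Big)$$
and $C_2$ does not depend on $\kappa$. Fix $\kappa=2+8C_2$.

If $\ell+1\le\bar\nu$, increasing $\ell$ by one multiplies $1+\bar\nu/(\ell+1)$ by at most $1-\frac1{4(\ell+1)}$. The $\kappa$-th power of this factor absorbs $1+e$. If $\ell+1>\bar\nu$, then $e\le2C_2/\bar\nu$. The last factor of $\omega_t$ grows by a factor of at most $1+2/d$. Using $d\le\bar\nu$ and (5), we get for every array $H$
$$\|\mathcal TH\|_t\le(1+C/d)\|H\|_t,\qquad|M[\mathcal TH]-M[H]|\le C\|H\|_t/d.$$

*The source $G$.* Cauchy–Schwarz, $\tilde{\mathbb E}V^2\le C\nu$ and Lemma 6.1 give $\int\omega_t(N,V)\,d\mu_t\le C/\bar\nu$. Hence, by (12) and (2),
$$q\|G\|_t\le\Delta_t\big(C|M_t|+o(U_t)\big).$$
Next, $M[G]=\int\rho_zg_z(v)(N+1)^{-1}d\mu_t$. For the tagged node, $\Lambda(\beta(v)-\beta(0))$ is bounded and tends to zero in probability. Indeed, $v=0$ with high probability if $\nu_\infty=0$, and $\tilde{\mathbb E}v^2=\Sigma^2/m$ otherwise. Also $\bar\nu/(N+1)$ is bounded in $L^2$. Therefore (12), Lemma 6.1 and Lemma 6.5 give
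$$qM[G]=\Delta_tM_t+o(\Delta_tU_t).$$

Finally, (3) reads
$$H'_{t+1}=(1-q)H'_t+q\mathcal TH'_t+q(\mathcal T-\mathrm{Id})H[\mathcal E_t]+qG.$$
Combine the estimates above with (5), and use $q=O(\Delta_t)$ and $q/d=o(\Delta_t)$. ∎

### 6.4 The escape from symmetry

**Proposition 6.2.** For every $\epsilon\in(0,1)$ there are $\lambda_*$ and $D$ such that, for large $n$, the following hold with probability at least $1-\epsilon$. The event $\mathcal G$ occurs, $\lambda_t\le n^{-1/D}$ for all $t\le(1-\epsilon)T^*$, $|t_1-T^*|\le\epsilon T^*$, and
$$\Lambda_{t_1}/D\le m|M_{t_1}|\le mU_{t_1}\le D\Lambda_{t_1}.\tag{13}$$

*Proof.* For $t<t_1$, (11) implies
$$\begin{aligned}|M'_{t+1}-(1+\Delta_t)M'_t|&\le\Delta_t(\delta U'_t+C\xi_t),\\ U'_{t+1}&\le U'_t+\Delta_t(C|M'_t|+\delta U'_t+C\xi_t).\end{aligned}\tag{14}$$

*Step 1: no early escape.* Put $F_t=|M'_t|+\sqrt\delta\,U'_t$. Then $F_0=0$ and
$$F_{t+1}\le\big(1+(1+C\sqrt\delta)\Delta_t\big)F_t+C\Delta_t\xi_t.$$
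Since $mn^{-1/2}=e^{-L/2}$, it follows that for $t\le t_1$
$$U_t\le C_\delta\Xi\, n^{-1/2}e^{(1+C\sqrt\delta)\tau_t},\qquad\lambda_t\le C_\delta\Xi\,e^{(1+C\sqrt\delta)\tau_t-L/2}.$$
If $\delta$ is small in terms of $\epsilon$, the second bound is polynomially small up to time $(1-\epsilon)T^*$. So $t_1>(1-\epsilon)T^*$ with probability $1-o(1)$.

*Step 2: a Gaussian seed.* Fix $k_0\ge1$ and let $t_0=\lceil k_0t_*\rceil$. By Step 1, $\max_{t\le t_0}U_t=O_P(n^{-1/2})$. Step 1 applies to every small $\delta$, so up to time $t_0$ the bounds (11) and (14) hold with $\delta=o_P(1)$. Iterating (14) gives
$$U'_{t_0}\le C\Xi n^{-1/2}e^{\tau_{t_0}}+o_P(n^{-1/2}),$$
with $C$ independent of $k_0$. Iterating (11) gives
$$M_{t_0}=\sum_{t\le t_0}\big(M_t-\mathbb E[M_t\mid\mathcal F_{t-1}]\big)\prod_{t\le t'<t_0}(1+\Delta_{t'})+o_P(n^{-1/2}).$$
Here the predictable part of $\mathcal E$ contributes $O(q)=o(n^{-1/2})$.

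Before $t_0$ only $o(n)$ nodes have been sampled. Hence, conditionally on $\mathcal F_{t-1}$, the bounded variable $(M_t-M_{t-1})/q$ equals $\theta_t\rho^2+o_P(1)$, by (A3). Its conditional mean is $o_P(1)$ uniformly in $t$, by (11).

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives a standard normal limit when the increments tend to zero uniformly and the sum of their conditional variances tends to $1$ in probability. It shows that $\sqrt nM_{t_0}$ is asymptotically centred normal, with variance
$$\frac{\rho^4}{t_*}\sum_{t\le t_0}e^{2(\tau_{t_0}-\tau_t)}\ge ce^{2\tau_{t_0}}.$$
Thus there is $D_1$, depending on $\epsilon$ but not on $k_0$, such that with probability at least $1-\epsilon/2$ for large $n$,
$$\Xi\le D_1,\qquad |M_{t_0}|\ge n^{-1/2}e^{\tau_{t_0}}/D_1,\qquad U'_{t_0}\le D_1n^{-1/2}e^{\tau_{t_0}}.$$

*Step 3: growth.* With $C$ as in (14), put $D_2=\max(2D_1^2,2C+2)$ and $\delta'=(D_2+C)\delta$. Choose $\delta$ so that $\delta'\le1/2$ is small in terms of $\epsilon$. Then choose $\lambda_*$, and then $k_0$ large. By symmetry assume $M_{t_0}>0$. At $t=t_0$ we have
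$$U'_t\le D_2M'_t,\qquad\xi_t\le\delta M'_t.\tag{15}$$
If (15) holds at a time $t<t_1$, then (14) gives
$$M'_{t+1}\ge\big(1+(1-\delta')\Delta_t\big)M'_t,\qquad U'_{t+1}\le D_2(1+\Delta_t/2)M'_t.$$
Since $\xi_{t+1}=e^{\Delta_t/4}\xi_t$, (15) persists up to $t_1$. On $[t_0,t_1]$ the quantities $M_t$, $M'_t$ and $U_t$ are therefore comparable, and
$$\lambda_t\ge c_\epsilon L^{-1}e^{(1-2\delta')\tau_t-L/2}.$$
This forces $t_1\le(1+\epsilon)T^*$.

The upper bound in (13) follows from $M'_{t_1}\le2M'_{t_1-1}$ and $\lambda_{t_1-1}\le1$. The lower bound is clear if $\lambda_{t_1}>\lambda_*$. Otherwise $q\sum_{t<t_1}\lambda_t>1$. For $t\ge t_0$ we have $\Lambda_{t+1}/\Lambda_t\le1+C\Delta_t/\sqrt{k_0}$, so $M'_t/\Lambda_t$ grows by a factor of at least $1+\Delta_t/4$ per step. As $q=O(\Delta_t)$, telescoping gives
$$1<o(1)+C_\epsilon\,mM'_{t_1}/\Lambda_{t_1},$$
which is again the lower bound. ∎

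### 6.5 The aligned phase

**Proposition 6.3.** On the event of Proposition 6.2, suppose that $M_{t_1}>0$. Then, uniformly for $(1+\epsilon)t_1\le t<\bar T$ and $|v|\le1$,
$$\mathbb P(\theta_{t+1}=1\mid\mathcal F_t)\to1,\qquad b_a(v)\to\rho_a .$$

*Proof.* In this proof $\Lambda=\Lambda_{t_1}$. For $t\ge t_1$, split the tagged average as $v_t=v^{\rm old}_t+v^{\rm new}_t$, where $v^{\rm old}_t=V_{t_1}/N_t$. Put
$$\alpha_t=\mathbb E\frac1{1+\mathrm{Binomial}(t-1,q)}\asymp\frac1{\bar\nu_t},\qquad w_t=q(t-t_1)\alpha_t,\qquad W_t=\Lambda+mw_t.$$
If $t/t_1$ stays bounded away from $1$, then $mw_t/\Lambda\ge c\sqrt{k_{t_1}}\to\infty$. Lemma 6.1 gives $m\|\mu_t-\tilde\mu_t\|_1=o(W_t)$. So replacing the nodes of an ideal step by independent tagged nodes changes the score by $o_P(W_t)$.

By (6) at time $t_1$, and because $k_{t_1}\to\infty$,
$$m\tilde{\mathbb E}(v^{\rm old}_t)^2\le C\Lambda^2,\qquad m\tilde{\mathbb E}|v^{\rm old}_t|^3=o(\Lambda^3).$$
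The count $N'=N_t-N_{t_1}$ is independent of the state at time $t_1$. Summation by parts and Lemma 6.1 give
$$\tilde{\mathbb E}[v^{\rm old}_t;z=a]=\sum_{\ell,x}H_{t_1}(a,\ell,x)\,\tilde{\mathbb E}\frac1{\ell+1+N'}+o(\Lambda/m).$$
By (5) and (13) this is $O(\Lambda/m)$. If $t/t_1\to1$, the same bounds give $\tilde{\mathbb E}[\rho_zv^{\rm old}_t]=M_{t_1}+o(\Lambda/m)$.

For the new part, $|v_t^{\rm new}|\le N'/N_t$. Expanding $N'$ into indicators gives
$$\tilde{\mathbb E}|v^{\rm new}_t|\le w_t,\qquad m\tilde{\mathbb E}(v^{\rm new}_t)^2\le Cm(w_t^2+w_t/\bar\nu_t)=o(W_t^2).$$

We prove by induction that, for a suitable constant $c_1>0$,
$$\tilde{\mathbb E}[\rho_zv^{\rm new}_t]\ge c_1w_t.\tag{16}$$
This is trivial at $t_1$. Take any sequence of times at which it holds. By (A3), with probability $1-o(1)$ the vector $\zeta$ is balanced and $m^{-1}\sum_{i:\zeta_i=a}\eta_i=p_a\rho_a+o(1)$. Condition on such a pair $(\zeta,\eta)$.

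By the moment bounds and Lyapunov's theorem, along a subsequence the score divided by $W_t$ converges to a possibly degenerate normal law. The limit does not depend on $(\zeta,\eta)$. It is unchanged if one term is omitted, or if a shift $o(W_t)$ is added. There are two cases.

- If $\Lambda/W_t\to0$, the limit is a constant of at least $c_1$, so the expected sign tends to $1$.
- Otherwise $t/t_1\to1$. By (13), the limiting mean is positive and at least $1/(CD)$ times the limiting standard deviation.

In both cases the expected sign converges to a number of at least $f_0:=2\Phi(1/(CD))-1$, which does not depend on $c_1$. Hence, for large $n$, (16) at time $t$ implies
$$b_a(v)\ge\tfrac34f_0\rho_a\qquad\text{for }|v|\le m^{-1/4}W_t.$$
By Chebyshev's inequality, the tagged node lies outside this range with probability $O(m^{-1/2})$.

Now suppose that (16) holds at all times before $t$. Let $N^{(t')}$ count the votes up to time $t$ other than at step $t'+1$. With $b$ taken at time $t'$, Cauchy–Schwarz gives
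$$\tilde{\mathbb E}[\rho_zv^{\rm new}_t]=q\sum_{t_1\le t'<t}\tilde{\mathbb E}\frac{\rho_zb_z(v_{t'})}{1+N^{(t')}}\ge\big(\tfrac34f_0\rho^2-o(1)\big)w_t.$$
So the induction closes with $c_1=f_0\min_a\rho_a^2/2$.

For $t\ge(1+\epsilon)t_1$ we are in the first case, and $W_t\to\infty$. This gives both conclusions. ∎

### 6.6 Proofs of the main results

*Proof of Theorem 4.1.* Apply Propositions 6.2 and 6.3 with an arbitrarily small $\epsilon'$ in place of $\epsilon$. By symmetry assume $M_{t_1}>0$.

For $t\le(1-\epsilon')T^*$, use (7) with $r=0$ and with the full score in place of $R_i$. It gives
$$|\mathbb E[\theta_{t+1}\mid\mathcal F_t]|\le C\lambda_t+o(1)=o(1).$$
For $t\ge(1+\epsilon')^2T^*$, this conditional mean is $1-o(1)$. The martingale part of $\sum_{t\le T}\theta_t$ is $O_P(\sqrt T)$. Letting $\epsilon'\to0$ proves part 1.

For part 2, (4) and (5) give
$$|\mu_T(V>0)-\mu_T(V<0)|\le\bar\nu_TU_T=\lambda_T\sqrt{1+k_T}/m\to0.$$

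For part 3, consider the tagged node. By (6), $V_{t_1}=O_P(\sqrt{\nu_T})$. Between times $t_1$ and $(1+\epsilon')t_1$ it receives at most $(\epsilon'+o_P(1))\nu_T$ votes. Its later votes have conditional mean $\rho_z+o(1)$. Hence
$$V_T/\nu_T\ge\rho_z\big(1-(1+\epsilon')^2T^*/T\big)-\epsilon'-o_P(1).$$
For small $\epsilon'$ this gives $\tilde\mu_T(V\le0)\to0$, and Lemma 6.1 transfers the conclusion to $\mu_T$. ∎

*Proof of Theorem 4.2.* Fix a node $j$, and condition on $\mathcal F_t$ and on $j\in S_{t+1}$. The coupling with an ideal step containing $j$ fails with probability $O((1+k_t+N_j)/t_*)$, which is $o(1)$ on $\mathcal G$. So the conditional mean of the vote of $j$ is $b_{z_j}(v_j)+o(1)$.

Fix $0<\rho'<\min_a\rho_a$ and put $t_2=\lceil2T^*\rceil$. Let $\mathcal B_+$ be the event that all these conditional means are at least $\rho'$, for all $j$ and all $t_2\le t<T$. Let $\mathcal B_-$ be the event that all are at most $-\rho'$. Propositions 6.2 and 6.3 give $\mathbb P(\mathcal B_+\cup\mathcal B_-)\to1$.

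Choose $r>0$ with $\tanh r=\rho'$. Then $\cosh r-\rho'\sinh r=1-I'$, where $I'=1-\sqrt{1-\rho'^2}$. Bound every vote up to time $t_2$ from below by $-1$, and condition successively on the later steps. This gives
$$\mathbb P\big(V_j(T)\le0,\ \mathcal B_+\big)\le\mathbb E\big[e^{-rV_j(T)};\mathcal B_+\big]\le\exp\big(qt_2(e^r-1)-q(T-t_2)I'\big).$$
Choose $\rho'$ so that $(1+\epsilon)I'>I$, and then choose $C$ large. The bound is then $o(1/n)$. A union bound over $j$, and the same argument for $\mathcal B_-$, finish the proof. ∎

*Proof of Corollary 4.1.* For $C>1$, apply Theorem 4.2 with $I=1$ and $T^*=o(n\log n/m)$. For $C<1$, the expected number of unsampled nodes is $n(1-q)^T\to\infty$. Their indicators are negatively correlated, so by Chebyshev's inequality there is such a node with probability $1-o(1)$. ∎

## A Some auxiliary results

### A.1 Proof of Lemma 6.2

On $\mathcal G$, and for $t\le2T^*$, the predictable part of $\mathcal E_t$ has $\ell_1$ norm $O(qL^4)$. Passing to $\|H[\cdot]\|_t$ costs at most $\sqrt m$ times a power of $\log n$. The result is $o(n^{-1/2})$, because $\gamma<1/3$.

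For the martingale part, consider the times with $1+k_t\in[K,2K)$, where $K$ is a power of two. Put $\nu'=2K/m$. At these times
$$\omega_t(\ell,x)\le CK^C(1+\ell/\sqrt{\nu'}).$$
One step changes $H_t(a,\ell,x)$ by at most $n^{-1}\#\{j\in S_{t+1}:N_j\ge\ell\}$. For $t\le2Kt_*$, this change has second moment at most $q^2\min(1,\nu'^\ell/\ell!)$.

Apply Doob's inequality to each coordinate. The expected maximum of the weighted norm over the block is at most
$$CK^Cq\sqrt{t_*}\sum_{\ell\ge0}(\ell+1)\Big(1+\frac\ell{\sqrt{\nu'}}\Big)\min\Big(1,\frac{\nu'^\ell}{\ell!}\Big)^{1/2}\le C'K^{C'}n^{-1/2}.$$
On the block, $\tau_t\ge c\sqrt K-1$. Multiply by $\sqrt n\,e^{-\tau_t/4}$, sum over $K$, and apply Markov's inequality. ∎

### A.2 Proof of Lemma 6.3

Replacing $\mu_t$ by $\tilde\mu_t$ changes the law of $R$ by $O(n^{-\gamma'}(1+k))$ in total variation. This is $o(1/(\bar\nu\Lambda))$, so we make the replacement. The mean of $v$ in each community is then $o(\Lambda/m)$. So are its separate parts from $N=1$ and from $N\ge2$.

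**Case 1: $\nu_\infty=0$.** We claim that, uniformly in $r$,
$$\mathbb P^*(|R-r|\le1)=\beta(r)+o(1/\Lambda).\tag{17}$$
If $k$ is bounded, Poisson approximation shows that the total variation distance between $R$ and $X_k$ tends to zero, which gives (17).

If $k\to\infty$, condition on all the counts $N_i$ and on the terms with $N_i\ge2$. These terms sum to $o_P(\sqrt k)$, since their sum has mean $o(\sqrt k)$ and variance at most $m\nu^2$. Except with probability $o(k^{-1/2})$, what remains is a sum of $(1+o(1))k$ independent signs, each of mean $o(k^{-1/2})$.

By the local de Moivre–Laplace theorem, this sum gives mass $(2\varphi(x/\sqrt k)+o(1))/\sqrt k$ to each integer $x$ of the right parity, uniformly in $x$. An interval of length two, with half weights at its ends, covers total weight one of such integers. The same estimate applies to $X_k$, which proves (17).

**Case 2: $\nu_\infty>0$.** If $\nu_\infty<\infty$, then (6) gives $\|\tilde\mu_t-\mu_t^\circ\|_1\to0$, so $\tilde{\mathbb E}v^2\sim\psi(\nu)\ge\nu/\bar\nu^2$. If $\nu_\infty=\infty$, then (6) gives $\tilde{\mathbb E}v^2\sim\tilde{\mathbb E}V^2/\nu^2\ge(1-o(1))/\nu$. In both cases
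$$(1-o(1))\Lambda\le\Sigma=O(\Lambda).$$
Hölder's inequality gives $\tilde{\mathbb E}|v|^3=O(\bar\nu^{-3/2})$. Hence $R/\Sigma$ is asymptotically standard normal, by Lyapunov's theorem.

We make this local by the method of Stone (1965). Let $F_a$ be the characteristic function of $\bar\nu v$ in community $a$. We first show that, for every fixed $D\ge2$,
$$\limsup\ \sup_{\bar\nu^{-1/2}\le u\le D}|F_a(u)|<1.\tag{18}$$
If $\nu_\infty<\infty$, the limit law of $v$ charges $0$ and $1/\ell$ for every odd $\ell$. It is therefore nonlattice, and (18) follows.

Suppose that $\nu_\infty=\infty$, and take a sequence $u\to u_0$ in the stated range. Under $\mu_t^\circ$, the $j$-th Fourier coefficient of the phase $u\bar\nu v\bmod2\pi$ is $\mathbb E\cos^N(ju\bar\nu/N)+o(1)$. Use the bound
$$|\cos x|\le\exp\big(-\operatorname{dist}(x,\pi\mathbb Z)^2/2\big).$$
If $u_0=0$, the modulus of the coefficient has upper limit at most $e^{-j^2/2}$. If $u_0>0$, then $\sqrt N(ju\bar\nu/N-ju)$ converges in law to $ju_0Y$, with $Y$ standard normal. The upper limit is then at most
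$$\sup_{w}\mathbb E\,e^{-(w+ju_0Y)^2/2}=(1+j^2u_0^2)^{-1/2}.$$

Both bounds vanish as $j\to\infty$, so every limit law of the phase under $\mu^\circ_t$ is free of atoms. By (6) and lower semicontinuity of divergence, every limit law under $\tilde\mu_t(\cdot\mid z=a)$ is absolutely continuous with respect to such a law. It is not a point mass, which proves (18).

For positive integers $j$ we have $1-|F_a(ju)|^2\le j^2(1-|F_a(u)|^2)$. Together with (18), this gives
$$|\mathbb Ee^{iu\bar\nu R}|\le\exp\big(-c_Dm\min(1,\bar\nu u^2)\big),\qquad|u|\le D.$$
Also $\bar\nu\Sigma\asymp\sqrt{m\bar\nu}=O(m)$. Fourier inversion and dominated convergence now show, uniformly in $r$, that
$$\bar\nu\Sigma\ \mathbb Ef\big(\bar\nu(R-r)\big)=\varphi(r/\Sigma)\int f+o(1)$$
for every continuous integrable $f$ whose Fourier transform has compact support.

The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close (Selberg's functions; see Vaaler, 1985). This proves (c) for each fixed $w$. Monotonicity in $w$ makes it uniform for bounded $w$.

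**Conclusion.** Part (a) follows from (17) or (c), by covering with intervals of length $2/\bar\nu$. The constant is absolute because $\Sigma\ge(1-o(1))\Lambda$ in Case 2.

For (b), fix $D$ and first suppose that $|\ell-\nu|+|x|\le Dd$. In Case 1 we have $d\to0$, so eventually $(\ell,x)=(0,0)$, and (17) applies. In Case 2, $\bar\nu/(\ell+1)$ is bounded and $|x|/(\ell+1)=o(\Sigma)$, so (c) applies. In either case the error is $o(1/(\bar\nu\Lambda))=o(\omega_t/\Lambda)$.

For all other $(\ell,x)$, part (a) bounds the error by $2C_0\omega_t(\ell,x)/(D\Lambda)$. Letting $D\to\infty$ completes the proof. ∎
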